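# The Optimal Rate of Super-Efficiency in Linear Regression with Low-Dimensional Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we determine how accurately regression slopes can be estimated when the errors are independent of the covariates and have an unknown distribution of less than full dimension. Accuracy is minimax over small Lipschitz distortions of a given distribution. The $p$ covariates are sub-Gaussian, or fixed in number with finite fourth moments. For real errors of correlation dimension $s\in(0,1)$ and fixed $p$, the optimal rate is $n^{-2/s+o(1)}$, the size of the smallest gap between two errors. For $s$-regular distributions, such as the Cantor distribution, and $p\le n^{1-a}$ with $a>0$, its exact order is $(p/n^2)^{1/s}$. Both rates are attained by an iterated Theil-Sen estimator which needs no tuning, no symmetry and no moments of the errors. We also treat $s$-regular vector errors of finite variance which satisfy a condition excluding flat directions, for example errors with a positive continuous density on a closed manifold. There the optimal order is $n^{-1/s}(p/n)^{1/\min(s,2)}$, up to a logarithmic factor when $s=2$.

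*AMS 2020 subject classification:* primary 62G05; 62C20; 62J05.

*Key words:* correlation dimension; minimax rate; pairwise differences; singular distribution; super-efficiency; Theil-Sen estimator.

## 1 Introduction

The median of pairwise slopes, due to Theil (1950) and Sen (1968), asks very little of the error distribution. Peng, Wang and Wang (2008) studied it under an arbitrary one. They found that it is super-efficient when there is an atom, and that its limit need not be normal when there is none. Dang, Peng, Wang and Zhang (2008) carried the estimator over to multiple regression by taking a spatial median of subsample least squares fits. They asked whether symmetry of the errors can be dropped and whether super-efficiency survives, and they examined by simulation how many observations exact recovery takes. Their super-efficiency theorem concerns symmetric errors with an atom.

These results describe particular estimators. They leave open how much super-efficiency is available when the error distribution is unknown, and what produces it. We shall show that the answer is governed by the dimension of the errors. Suppose that two errors fall within distance $t$ of each other with probability of order $t^s$, and that no ball of radius $t$ has mass of larger order. For $p\le n^{1-a}$ covariates satisfying moment conditions, the local minimax rate is

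$$
r_n=\begin{cases}(p/n^2)^{1/s},& s\le 2,\\ (p/n)^{1/2}\,n^{-1/s},& s>2.\end{cases}\tag{1}
$$

For real errors this holds for all $s\in(0,1)$. For vector errors it holds under finite variance and a condition excluding flat directions, and at $s=2$ our two bounds differ by a factor $(\log n)^{3/2}$. In each case one estimator, which does not know $s$, attains the upper bound.

As an illustration, take one continuous covariate and Cantor errors, for which $s=\log2/\log3$. The Theil-Sen estimator converges no faster than $n^{-1/(2s)}\approx n^{-0.79}$, while the optimal rate is $n^{-2/s}\approx n^{-3.17}$. The latter is far below the distance $n^{-1/s}$ from a typical error to its nearest neighbor. The information sits in the few closest pairs.

Several lines of earlier work are close to ours. Bickel (1982) obtained adaptive estimators under finite Fisher information. Ibragimov and Has'minskii (1981) found faster rates for known densities with singularities, and Knight (1998) found nonstandard rates for $L_1$ regression. For unknown distributions, Compton and Valiant (2025) in location, and Compton and Schramm (2026) in regression, attain the known-distribution rate up to logarithms for mixtures of a few symmetric log-concave densities. The former also show that this is impossible for general symmetric unimodal densities. For exact recovery from a single atom, see Diakonikolas *et al.* (2025) and the references there. None of these optimality results covers a singular continuous distribution. To our knowledge, both bounds in (1) are new.

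Some of our ingredients are familiar. The correlation dimension comes from Grassberger and Procaccia (1983), and its relation to shortest distances appears in Barros, Liao and Rousseau (2019). Croux, Rousseeuw and Hössjer (1994) and Stromberg, Hössjer and Hawkins (2000) fit a fixed fraction of the smallest residual differences. Compton and Schramm (2026) use clipped $L_1$ scores of single residuals at many scales. The Gaussian pair criterion behind Section 5 is that of Erdogmus and Principe (2002) and Tsin and Kanade (2004). Close pairs of design points play a comparable role in variance estimation, see Shen *et al.* (2020).

The article is organized as follows. Section 2 defines the estimator and Section 3 bounds its error. Section 4 gives a lower bound valid for every error distribution and deduces the optimal rates for real errors. Section 5 treats vector responses. Section 6 discusses efficiency, robustness and computation. The longer proofs are in the appendix.

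## 2 The Proposed Iterated Theil-Sen Estimator

In this section, we fix the model and construct the estimator. Let

$$
Y_i=\alpha+\beta^\top X_i+\epsilon_i,\qquad i=1,\dots,n,\tag{2}
$$

where the $(X_i,\epsilon_i)$ are i.i.d. The covariate $X_i\in\mathbb R^p$, $p<n$, has a nonsingular covariance matrix $\Sigma$. The error $\epsilon_i\in\mathbb R^q$ is independent of $X_i$ and has distribution $F$. We write $|\cdot|$ for the Euclidean or Frobenius norm and measure accuracy by $\|b\|=|\Sigma^{1/2}b|$. Put

$$
H(t)=P(|\epsilon_1-\epsilon_2|\le t),\qquad Q(u)=\inf\{t\ge0:H(t)\ge u\},\qquad \rho(t)=\sup_yP(|\epsilon_1-y|\le t),\tag{3}
$$

with $\inf\emptyset=\infty$. Always $H\le\rho$. We say that $F$ has *correlation dimension* $s$ if $\log H(t)/\log t\to s$ as $t\downarrow0$. We call $F$ *$s$-regular* if, for some $A\ge1$,

$$
A^{-1}t^s\le H(t)\le\rho(t)\le At^s,\qquad 0<t\le1.\tag{4}
$$

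This holds whenever the balls of radius $t\le 1$ centered in the support have mass uniformly of order $t^s$.

**Assumption D.** Let $Z,Z_1,Z_2,\dots$ be i.i.d. copies of $(2\Sigma)^{-1/2}(X_1-X_2)$. For a constant $K$, all unit vectors $u$ and all $m\ge1$,

$$
\mathbb E|u^\top Z|^3\le K,\qquad \mathbb E\Big\|\sum_{k\le m}(Z_kZ_k^\top-I)\Big\|_{\rm op}\le K(\sqrt{pm}+p).
$$

For sub-Gaussian covariates, $K$ depends only on the standardized sub-Gaussian constant (Vershynin, 2018, Theorem 4.7.1). For fixed $p$, finite fourth moments suffice. Discrete covariates are allowed. When $p$ grows, $K$ is held fixed.

**The estimator for a real response.** Let $q=1$. Write $x_{ij}=X_i-X_j$ and $r_{ij}(b)=Y_i-Y_j-b^\top x_{ij}$, and let $\|b\|_n$ be the average of $|b^\top x_{ij}|$ over $i<j$. We start from the Wilcoxon estimator of Jaeckel (1972) and a small bandwidth:

$$
b_0\in\arg\min_b\sum_{i<j}|r_{ij}(b)|,\qquad t_0=\gamma_n\,\mathrm{Med}\{|r_{ij}(b_0)|:i<j\},\qquad \gamma_n=\frac{\sqrt{p/n}}{\log(en/p)}.
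$$

With $t_\ell=2^{-\ell}t_0$, we repeatedly refit on the pairs whose residuals are currently close:

$$
b_{\ell+1}\in\arg\min\Big\{\sum_{i<j}\Big(1-\frac{|r_{ij}(b_\ell)|}{t_\ell}\Big)_+|r_{ij}(b)|:\ \|b-b_\ell\|_n\le t_\ell\Big\}.\tag{5}
$$

For $p=1$, this is a weighted median of pairwise slopes, clipped to an interval. The *iterated Theil-Sen estimator* (ITSE) is $\hat\beta_n=\lim_\ell b_\ell$. If $t_0=0$ or $\|\cdot\|_n$ is not a norm, set $\hat\beta_n=b_0$. The constraint in (5) makes the limit exist and gives

$$
\|\hat\beta_n-b_\ell\|_n\le2t_\ell.\tag{6}
$$

Consequently no stopping rule is needed. Once too few close pairs remain, all further steps together move the estimate by at most twice the current bandwidth. The construction is regression, scale and affine equivariant up to the choice among minimizers, and our results hold for every measurable choice.

## 3 Super-efficiency

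In this section, we give a finite sample bound for the ITSE. The proof is in the appendix.

**Theorem 1.** *(Error of the ITSE.) Let $q=1$ and let Assumption D hold. Suppose that, for some $s\in(0,1)$, $A\ge1$ and $\delta\ge0$,*

$$
H(\lambda t)\le A\lambda^sH(t),\qquad t\ge\delta,\ \lambda\ge1.\tag{7}
$$

*Let $\zeta,a\in(0,1)$. There are $C$ and $m$, depending only on $s,K,\zeta,a$, such that with $L=CA^m$,*

$$
P(\|\hat\beta_n-\beta\|>L\delta)\le\zeta
$$

*in each of the following cases.*

*(a) $n^2H(\delta)\ge Lp^2$.*

*(b) $n^2H(\delta)\ge Lp$, $\ p\le n^{1-a}$, and $\rho(t)\le AH(t)$ for all $t\ge\delta$.*

The mechanism is as follows. Suppose the current estimate is within $\theta t$ of $\beta$. Selecting pairs through inexact residuals pulls the next fit toward the current one, with a force of order at most $\theta H(t)$. The pairs whose errors differ by a small multiple of $\theta t$ pull it toward $\beta$, with a force of order at least $\theta^sH(t)$. Because $s<1$, the second force wins for small $\theta$.

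If $F$ has an atom, then (7) holds with $\delta=0$ and $A=1/H(0)$. Case (a) gives the following.

**Corollary 1.** *Let $q=1$, let Assumption D hold and let $F$ be fixed with an atom. If $p/n\to0$, then $P(\hat\beta_n=\beta)\to1$.*

## 4 Optimality

In this section, we first bound the error of every estimator from below. We then match this bound with Theorem 1.

For $0<\eta\le1/2$, let $\mathcal N_\eta(F)$ consist of the distributions of $\epsilon+h(\epsilon)$, where $\epsilon\sim F$ and $h:\mathbb R^q\to\mathbb R^q$ has Lipschitz constant at most $\eta$. The map $y\mapsto y+h(y)$ is a bijection, and both it and its inverse are 2-Lipschitz. Hence, for $G\in\mathcal N_\eta(F)$,

$$
H_F(t/2)\le H_G(t)\le H_F(2t),\qquad \rho_G(t)\le\rho_F(2t).\tag{8}
$$

The *local minimax error* is

$$
R_n(F,\eta)=\inf\Big\{r\ge0:\ \inf_T\ \sup_{\alpha,\ \beta,\ G\in\mathcal N_\eta(F)}P(\|T-\beta\|>r)\le\tfrac1{10}\Big\}.
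$$

Here the estimator $T$ may use $F$, $\eta$ and the distribution of the covariates. Thus the ITSE is compared with a statistician who knows the error distribution up to a small relative distortion of distances.

**Theorem 2.** *(Lower bound for an arbitrary error distribution.) Let $F$ be any distribution on $\mathbb R^q$, and let $\delta>0$ satisfy $n^2H(\delta)\le p/100$. Then, with $c_q>0$ depending only on $q$,*

$$
R_n(F,\eta)\ge c_q\,\eta\sqrt p\;V^{-3/2},\qquad V=\sum_{j\ge0}\Big(\frac{\min\{n,\ n^2H(2^{j+1}\delta)\}}{(2^j\delta)^2}\Big)^{1/3}.\tag{9}
$$

The proof, given in the appendix, moves each error by a bump narrower than the distance to its nearest neighbor. For real errors the bound simplifies through an elementary fact.

**Lemma 1.** *If $q=1$, then $H(\lambda t)\le5\lambda H(t)$ for $t\ge0$ and $\lambda\ge1$.*

*Proof.* For $t>0$, cut the line into intervals of length $t$ with masses $f_k$. Then $H(t)\ge\sum f_k^2$, whereas

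$$
H(\lambda t)\le\sum_{|k-l|\le\lceil\lambda\rceil}f_kf_l\le(2\lceil\lambda\rceil+1)\sum f_k^2.\qquad\square
$$

**Theorem 3.** *(Optimal rates for real errors.) Let $q=1$. For every $F$, with an absolute constant $c>0$,*

$$
R_n(F,\eta)\ge c\,\eta\,Q\big(p/(100n^2)\big).\tag{10}
$$

*Now fix $F$, $\eta$ and $s,a\in(0,1)$, and let Assumption D hold. The ITSE attains each upper bound below, uniformly over $\mathcal N_\eta(F)$.*

*(i) Let (7) hold with $\delta=0$. Suppose either that $p$ is fixed, or that $p\le n^{1-a}$ and $\rho\le AH$. Then $R_n(F,\eta)\le C\,Q(Cp/n^2)$, where $C$ depends only on $s,A,K$ and, respectively, on $p$ or $a$.*

*(ii) If $F$ is $s$-regular and $p\le n^{1-a}$, then $R_n(F,\eta)\asymp(p/n^2)^{1/s}$ as $n\to\infty$.*

*(iii) If $F$ has correlation dimension $s$ and $p$ is fixed, then $R_n(F,\eta)=n^{-2/s+o(1)}$.*

*Proof.* If $Q(p/(100n^2))>0$, take any smaller $\delta>0$ in Theorem 2. Lemma 1 gives $n^2H(2^{j+1}\delta)\le2^jp$, so $V\le C(p/\delta^2)^{1/3}$. This proves (10).

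By (8) and Lemma 1, $H_G$ is within a factor 10 of $H_F$ for $G\in\mathcal N_\eta(F)$. Hence $G$ inherits (7) and the bound $\rho\le AH$, with $A$ replaced by $100A$. Theorem 1 with $\delta=Q(Cp/n^2)$ proves (i). Under (4), both $H(t)$ and $\rho(t)$ are of order $\min(t,1)^s$, so (i) and (10) give (ii).

In (iii), $Q(u)=u^{1/s+o(1)}$ as $u\downarrow0$, and (10) gives the lower bound. For the upper bound, fix a small $\iota>0$ and let $\delta=n^{-2/s+\iota}$. Uniformly in $t\ge\delta$, we have $H(t)=\min(t,1)^sn^{o(1)}$. So (7) holds with $A=n^{o(1)}$, and then $L=n^{o(1)}$. Since $n^2H(\delta)=n^{s\iota+o(1)}$, case (a) of Theorem 1 applies for large $n$. $\square$

The expected number of pairs of errors within distance $t$ reaches order $p$ at $t=Q(p/n^2)$. Informally, $p$ slopes can be estimated to within the $p$-th smallest gap between the errors, and no better.

**Remark 1.** A density may have correlation dimension below one. The gamma distribution with shape $\nu<1/2$ has $H(t)\asymp t^{2\nu}$ near zero. For fixed $p$, Theorem 3 gives the exact order $n^{-1/\nu}$, and the ITSE attains it without locating the pole or knowing $\nu$.

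**Remark 2.** The results also give sample sizes for exact recovery. Let $F$ be uniform on the $M=2^k$ left endpoints at stage $k$ of the Cantor construction. Uniformly in $k$, both $H(t)$ and $\rho(t)$ are of order $\max\{1/M,\min(t,1)^s\}$, with $s=\log2/\log3$. Under Assumption D and $p\le n^{1-a}$, Theorem 1(b) gives $P(\hat\beta_n=\beta)\ge0.9$ throughout $\mathcal N_\eta(F)$ once $n\ge C\sqrt{pM}$. By (10), no estimator does so when $n<\sqrt{pM}/10$.

## 5 Vector Responses

In this section, we let $q\ge1$ be arbitrary and fixed. Low dimension now includes errors lying on an unknown curve or surface.

Some condition on directions is needed. Errors which are normal along one line in the plane are 1-regular, yet the slopes along that line cannot be estimated faster than $n^{-1/2}$. Let $\phi(z)=\exp(-|z|^2/2)$ and $e=\epsilon_1-\epsilon_2$, and define

$$
g(t)=\mathbb E\,\phi(e/t),\qquad \Gamma(t)=\frac{\mathbb E\{ee^\top\phi(e/t)\}}{t^2g(t)}.\tag{11}
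$$

**Assumption R.** $\limsup_{t\downarrow0}\|\Gamma(t)\|_{\rm op}<1$.

**Proposition 1.** *In each of the following cases, $F$ is $s$-regular and satisfies Assumption R.*

*(i) $F$ has a positive continuous density on a compact $C^1$ submanifold without boundary of dimension $s\in\{1,\dots,q-1\}$.*

*(ii) The coordinates of $\epsilon$ are independent, the $l$-th is $s_l$-regular with $s_l\in(0,1)$, and $s=\sum s_l$.*

*Proof.* Regularity is immediate in both cases. In (i), let $f$ be the density and $P_y$ the projection on the tangent space at $y$. Integration in local coordinates gives $\Gamma(t)\to\int P_yf^2/\int f^2$. Every unit vector $u$ is normal to the manifold at a maximizer of $u^\top y$. By continuity, $u^\top P_yu<1$ on a set of positive measure, so the limit has norm below one.

In (ii), $\Gamma$ is diagonal, so it suffices to take $q=1$. With $\hat F$ the characteristic function,

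$$
g(t)/t=(2\pi)^{-1/2}\int \exp(-t^2w^2/2)\,|\hat F(w)|^2dw .
$$

Thus $\chi(y)=\log\{g(\sqrt y)/\sqrt y\}$ is convex. Also $2y\chi'(y)=\Gamma(\sqrt y)-1$. Since $g(t)\asymp t^s$ with $s<1$, there is $\lambda>1$ such that $\chi(\lambda y)-\chi(y)\le-1$ for all small $y$. Convexity gives $(\lambda-1)y\chi'(y)\le-1$. $\square$

**The estimator for a vector response.** For a batch $B$ of observations, let $U(B,b,t)$ and $S(B,b,t)$ be the averages over the pairs in $B$ of

$$
\phi(r_{ij}(b)/t)\qquad\text{and}\qquad x_{ij}\,r_{ij}(b)^\top\phi(r_{ij}(b)/t),
$$

respectively. The estimator $\tilde\beta_n$ is computed in three stages.

1. From non-overlapping differences in the first quarter of the sample, compute the least squares estimate $b^{\rm LS}$. Let $\hat\Sigma$ be half the average of $x_{ij}x_{ij}^\top$ over these differences.
2. With $B$ the second quarter and $\tau=(p/n)^{1/(4q)}$, put $\hat s=\log U(B,b^{\rm LS},\tau)/\log\tau$. Let $t_*=(p/n^2)^{1/\hat s}$ if $\hat s\le2$, and $t_*=n^{-1/\hat s}$ otherwise.
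3. Put $t_j=t_*\exp(\sqrt j)$, and let $J$ be the largest $j\ge1$ with $t_j\le\tau$. Take disjoint batches $B_j$ of sizes $\lfloor n/(4j^2)\rfloor$ from the second half. Starting at $b^{\rm LS}$, for $j=J,\dots,1$ update

$$
b\leftarrow b+\frac{\hat\Sigma^{-1}S(B_j,b,t_j)}{8\,U(B_j,b,t_j)}.\tag{12}
$$

An increment longer than $t_j$ in the norm $|\hat\Sigma^{1/2}\cdot|$ is shrunk to length $t_j$. The final value is $\tilde\beta_n$. If any stage is undefined, set $\tilde\beta_n=0$.

**Theorem 4.** *(Optimal rates for vector errors.) Let $F$ be $s$-regular on $\mathbb R^q$, $0<s<q$, with a finite second moment. Let Assumptions D and R hold, and let $p\le n^{1-a}$ for a fixed $a\in(0,1)$. For every sufficiently small $\eta>0$ there are $c,C>0$ such that, for all large $n$ and with $r_n$ as in (1),*

$$
c\,r_n\le R_n(F,\eta)\le C\,r_n\quad(s\ne2),\qquad \frac{c\,r_n}{(\log n)^{3/2}}\le R_n(F,\eta)\le C\,r_n\quad(s=2).
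$$

*The estimator $\tilde\beta_n$ attains the upper bounds.*

The change at $s=2$ can be read from (9). For $s<2$, the sum is dominated by the scale at which about $p$ close pairs remain. For $s>2$, it is dominated by the typical nearest neighbor distance $n^{-1/s}$. With $p$ fixed, the optimal rate is $n^{-2}$ for errors on a closed curve and $n^{-5/6}$ for errors on a closed three-dimensional manifold.

## 6 Efficiency, Robustness and Computation

In this section, we return to $q=1$ and compare the ITSE with the classical estimators.

**Proposition 2.** *Let $F$ and the distribution of the covariates be fixed, and let Assumption D hold.*

*(i) If $\sqrt n(b_0-\beta)$ has a limit distribution, then $\sqrt n(\hat\beta_n-\beta)$ has the same limit.*

*(ii) Let $p=1$, let $X$ be continuous and let $F$ be $s$-regular with $s\in(0,1)$. If $\delta_n=o(n^{-1/(2s)})$, then the probability that the Theil-Sen estimator is within $\delta_n$ of $\beta$ tends to zero.*

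*Proof.* In (i), $b_0=O_P(1)$, so the median defining $t_0$ is $O_P(1)$ and $t_0=o_P(n^{-1/2})$. By the law of large numbers for U-statistics and convexity, $\|\cdot\|_n$ converges to a norm uniformly on the unit sphere. Now apply (6).

In (ii), the fraction of slopes above $\beta$ is $(1+\hat\tau)/2$, where $\hat\tau$ is Kendall's tau of the $(X_i,\epsilon_i)$, and $\sqrt n\hat\tau\Rightarrow\mathcal N(0,4/9)$. If the median is within $\delta_n$ of $\beta$, then so is at least a fraction $|\hat\tau|/2$ of the slopes. But the expected fraction of such slopes is $\mathbb EH(\delta_n|x_{12}|)\le C\delta_n^s=o(n^{-1/2})$. $\square$

**Efficiency.** By (i), the iteration costs nothing to first order under smooth errors, where the ITSE has the efficiency of the Wilcoxon estimator. We do not determine the optimal rate for real errors of dimension one. The bound (10) remains true there, but normal errors show that it need not be sharp.

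**Robustness.** Theorem 1 permits skewed errors with arbitrarily heavy tails. However, the starting value is not protected against outlying covariates, and we claim no positive breakdown point.

**Computation.** Each step (5) is a linear program with $O(n^2)$ variables and constraints. By (6), $\ell$ steps approximate the ITSE to within $2^{1-\ell}t_0$ in $\|\cdot\|_n$.

## 7 Appendix

In this section, we prove Theorems 1, 2 and 4.

### Proof of Theorem 1

A change of variables reduces to $\beta=0$ and $\Sigma=I$. Constants $c,C$ depend only on $s,K,\zeta,a$. "For large $L$" means that $L$ is at least a suitable constant times a suitable power of $A$. Note that $n\ge L^{1/2}$, and that $n/p\ge L^{a/2}$ in both cases.

Index the $N_0=\binom n2$ pairs by $\pi$. Orient each pair so that its error difference $e_\pi$ is nonnegative, breaking ties by index, and let $x_\pi$ be its covariate difference. Given the errors, each $x_\pi$ is distributed as $\sqrt2Z$, and disjoint pairs are independent. For a unit vector $u$, put $\mu(u)=\mathbb E(u^\top x_\pi)_+=\mu(-u)$. Since $1\le\mathbb E|u^\top Z|\,\mathbb E|u^\top Z|^3$,

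$$
\mu_0:=1/(2K)\le\mu(u)\le1 .
$$

Set $\theta=c_0A^{-2/(1-s)}$, where $c_0\le\mu_0/8$ is fixed in Step 3. Let $N(t)$ and $D(t)$ be the number of edges and the maximal degree of the graph $\{\pi:e_\pi\le t\}$.

**Step 1: the errors.** We show that, for large $L$, with probability at least $1-\zeta/3$,

$$
\tfrac14N_0H(t)\le N(t)\le4N_0H(t),\qquad pD(t)/N(t)\le\omega(N(t)),\qquad t\ge\delta.\tag{13}
$$

Here $\omega(x)=Cp/\sqrt x$ in case (a), and $\omega(x)=C(p/x+An^{-a/2})$ in case (b).

Let $u_j=2^jH(\delta)$, $\tau_0=\delta$, and $\tau_j=Q(u_j)$ for $j\ge1$. At most $1+2\log_2n$ of the $\tau_j$ are finite, and we consider only those $j$. On $[\tau_j,\tau_{j+1})$ we have $u_j\le H<2u_j$.

Consider the number of pairs at distance at most $t$, or at distance less than $t$, and let $w$ be the probability that a given pair qualifies. Given one error, the other must lie in one of two adjacent intervals, each of probability at most $\sqrt w$. Therefore the count has variance at most $N_0w+2n^3w^{3/2}$. By Chebyshev's inequality,

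$$
N(\tau_j)\ge N_0u_j/2,\qquad \#\{\pi:e_\pi<\tau_{j+1}\}\le4N_0u_j,
$$

except with probability $C/(n\sqrt{u_j})$. These probabilities sum to at most $CL^{-1/2}$. Monotonicity gives the first part of (13).

A vertex and its neighbors on one side form a clique, so $N(t)\ge D(t)^2/8$. This settles case (a).

In case (b), the degree of a vertex in $\{e_\pi<\tau_{j+1}\}$ is conditionally binomial with mean at most $2Anu_j$. For $k=\lceil6/a+6An^{1+a/2}u_j\rceil$, it reaches $k$ with probability at most $(6Anu_j/k)^k\le n^{-3}$. A union bound gives

$$
D(t)\le C\{1+An^{1+a/2}H(t)\},\qquad t\ge\delta,
$$

except with probability $C/n$. With $p\le n^{1-a}$, this completes (13).

From now on we condition on errors satisfying (13). By (7),

$$
N(\lambda t)\le16A\lambda^sN(t),\qquad t\ge\delta,\ \lambda\ge1.\tag{14}
$$

**Step 2: the covariates.** We show that, for large $L$, with probability at least $1-\zeta/3$, for all $t\ge\delta$ and all unit $u$,

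$$
\Big|\sum_{e_\pi\le t}\{(u^\top x_\pi)_+-\mu(u)\}\Big|\le\theta N(t),\qquad\sum_{e_\pi\le t}(u^\top x_\pi)^2\le4N(t).\tag{15}
$$

By greedy coloring, a graph with $N$ edges and maximal degree $D$ splits into at most $2D$ matchings. Consider a matching with $k$ edges. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$
\mathbb E\sup_{|u|=1}\Big|\sum\{(u^\top x_\pi)_+-\mu(u)\}\Big|\le4\sqrt{2pk},
$$

while Assumption D gives $\mathbb E\|\sum(x_\pi x_\pi^\top-2I)\|_{\rm op}\le2K(\sqrt{pk}+p)$. Summing over the matchings and using the Cauchy-Schwarz inequality, we bound both expectations for the whole graph by $C(\sqrt{pDN}+pD)$. For the graphs in (13), this is at most $CN\sqrt{\omega(N)}$, because $\omega(N)\le1$ for large $L$.

Divide $[N(\delta),\infty)$ into consecutive intervals whose endpoints have ratio $1+\theta/3$. In each, select the smallest and the largest value taken by $N(t)$, if any. By Markov's inequality, both deviations are at most $\theta N/3$ for all selected graphs, except with probability

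$$
C\theta^{-2}\sum_{j\ge0:\ 2^jN(\delta)\le n^2}\sqrt{\omega(2^jN(\delta))}\le C\theta^{-2}\big(L^{-1/4}+A^{1/2}L^{-a/10}\big).
$$

This is at most $\zeta/3$ for large $L$. The graphs are nested, and $(u^\top x_\pi)_+$ and $(u^\top x_\pi)^2$ are nonnegative. Enclosing any graph between the two selected in its interval proves (15).

Using $z=z_+-(-z)_+$ and the Cauchy-Schwarz inequality, we obtain from (15), for all $v$ and $t\ge\delta$,

$$
\Big|\sum_{e_\pi\le t}v^\top x_\pi\Big|\le2\theta|v|N(t),\qquad\sum_{e_\pi\le t}|v^\top x_\pi|\le2|v|N(t),\qquad\mu_0|v|\le\|v\|_n\le2|v|.\tag{16}
$$

Moreover, if $t'=\mu_0|v|/4\ge\delta$, then

$$
\sum_{e_\pi\le t'}(v^\top x_\pi-e_\pi)_+\ge N(t')\{(\mu_0-\theta)|v|-t'\}\ge\tfrac12\mu_0|v|N(t').\tag{17}
$$

Finally, $\sum_\pi x_\pi=\sum_ic_iX_i$ with $\sum c_i=0$ and $|c_i|\le n$, so its mean squared length is at most $n^3p$. With probability at least $1-\zeta/3$,

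$$
\Big|\sum_\pi x_\pi\Big|\le CN_0\sqrt{p/n}.\tag{18}
$$

The rest of the proof is deterministic. It rests on the identity

$$
|e-z|-e=-z+2(z-e)_+.\tag{19}
$$

**Step 3: one iteration.** Put $\bar t=8\delta/(\mu_0\theta)$. We claim that

$$
t_\ell>0,\quad t_\ell\ge\bar t,\quad|b_\ell|\le\theta t_\ell\qquad\Longrightarrow\qquad|b_{\ell+1}|\le\theta t_{\ell+1}.\tag{20}
$$

Write $t=t_\ell$ and $b=b_\ell$. Let $|v|=r=\theta t/2$ and $z_\pi=v^\top x_\pi$. Up to an additive constant, the objective in (5) is

$$
\Psi(v)=\sum_\pi w_\pi(|e_\pi-z_\pi|-e_\pi),\qquad w_\pi=(1-|e_\pi-b^\top x_\pi|/t)_+.
$$

We compare $w_\pi$ with $w_\pi^\circ=(1-e_\pi/t)_+$. Always $|w_\pi-w_\pi^\circ|\le|b^\top x_\pi|/t$. If $e_\pi>2t$, the weights can differ only when $|b^\top x_\pi|>e_\pi/2$. Hence

$$
|w_\pi-w^\circ_\pi|\le\frac{2|b^\top x_\pi|}{\max(t,e_\pi)}\le\frac{4|b^\top x_\pi|}t\sum_{k\ge0}2^{-k}\mathbf 1\{e_\pi\le2^kt\}.
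$$

By (15), (14) and $s<1$, replacing $w_\pi$ by $w^\circ_\pi$ changes $\Psi(v)$ by at most

$$
\frac{16|b|r}t\sum_{k\ge0}2^{-k}N(2^kt)\le CA\theta\,rN(t).
$$

We now apply (19) with the weights $w_\pi^\circ=t^{-1}\int_0^t\mathbf 1\{e_\pi\le y\}\,dy$. Splitting the integral at $\delta\le\theta t$ and using (16), we get

$$
\Big|\sum_\pi w^\circ_\pi z_\pi\Big|\le4\theta rN(t).
$$

Further, $t'=\mu_0\theta t/8\ge\delta$, and $w^\circ_\pi\ge1/2$ when $e_\pi\le t'$. By (17) and (14),

$$
2\sum_\pi w^\circ_\pi(z_\pi-e_\pi)_+\ge\tfrac12\mu_0rN(t')\ge cA^{-1}\theta^s\,rN(t).
$$

Altogether, $\Psi(v)\ge rN(t)(cA^{-1}\theta^s-CA\theta)$, where $c,C$ depend only on $s$ and $K$. We fix $c_0$ so small that this is positive. Since $\Psi$ is convex and $\Psi(0)=0$, it is positive on all of $\{|v|\ge r\}$. The origin is feasible in (5), because $\|b\|_n\le2\theta t\le t$. Thus every minimizer has length below $r$, which is (20).

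**Step 4: the starting value.** Let $\sigma$ be the least $t\ge0$ with $N(t)\ge N_0/4$, and put

$$
r_0=\max\{\theta\gamma_n\sigma/2,\ 4\delta/\mu_0\}.
$$

Let $|v|=r>r_0$ and $t'=\mu_0r/4$. Then $t'>\delta$ and $N(t')\ge cA^{-1}(\theta\gamma_n)^sN_0$. Indeed, this follows from (14) if $t'<\sigma$, and it is immediate otherwise. By (17)-(19),

$$
\sum_\pi(|e_\pi-v^\top x_\pi|-e_\pi)\ge rN_0\big\{cA^{-1}(\theta\gamma_n)^s-C\sqrt{p/n}\big\}.
$$

This is positive for large $L$, since $s<1$ and $n/p\ge L^{a/2}$. So $|b_0|\le r_0$.

If $r_0=4\delta/\mu_0$, then $|b_0|\le\theta\bar t$. Otherwise $\sigma>0$ and $|b_0|\le\theta\gamma_n\sigma/2$. By (16), at most $2\theta N_0\le N_0/8$ pairs have $|b_0^\top x_\pi|>\sigma/2$. Fewer than $N_0/4$ pairs have $e_\pi<\sigma$. Thus the median defining $t_0$ is at least $\sigma/2$, and $|b_0|\le\theta t_0$. In both cases,

$$
|b_0|\le\theta\max(t_0,\bar t).\tag{21}
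$$

**Step 5: conclusion.** If $\delta=0$, then $\bar t=0$, and (20) and (21) give $\hat\beta_n=0$. If $\delta>0$, let $\ell$ be the first index with $t_\ell<\bar t$. Then $|b_\ell|\le\theta\bar t$ by (20) and (21). By (6) and (16),

$$
|\hat\beta_n|\le(\theta+2/\mu_0)\bar t\le L\delta
$$

for large $L$. $\square$

### Proof of Theorem 2

We may take $\mathbb EX=0$ and $\Sigma=I$. We put a prior on $(\beta,h)$ and apply Assouad's argument conditionally. The errors are $\epsilon_i+h(\epsilon_i)$, where the $\epsilon_i$ are i.i.d. from $F$.

**Nearest neighbors.** Put $t_j=2^j\delta$, $M_j=\min\{n,n^2H(t_{j+1})\}$ and $d_i=\min_{l\ne i}|\epsilon_i-\epsilon_l|$. Let $I_0=\{i:d_i\le\delta\}$. For $i\notin I_0$, define $j(i)$ by $t_{j(i)}<d_i\le t_{j(i)+1}$. By the union bound,

$$
\mathbb E\#I_0\le p/100,\qquad\mathbb E\#\{i:j(i)=j\}\le M_j.
$$

Choose $J$ so large that the event $\Omega=\{\#I_0\le p/2,\ \max_id_i\le t_{J+1}\}$ has probability at least $0.96$. Levels with $M_j=0$ almost surely do not occur and are omitted below.

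**The prior.** Put

$$
\eta_j=\frac\eta V\Big(\frac{M_j}{t_j^2}\Big)^{1/3},\qquad\tau_j=\frac{t_j}{2\sqrt q},\qquad\nu_j=2^{-q}\eta_j\tau_j,\qquad\psi(y)=\big(1-\max_l|y_l|\big)_+.
$$

Let the $\xi_{jk}$ be i.i.d. with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Let the first coordinate of $h(y)$ be

$$
\sum_{j\le J}\nu_j\sum_{k\in\mathbb Z^q}\xi_{jk}\,\psi(y/\tau_j-k),
$$

and let the other coordinates vanish. At each level, at most $2^q$ bumps are nonzero at any point. So the Lipschitz constant of $h$ is at most $\sum\eta_j\le\eta$. Independently, let the first column of $\beta$ be $v\sim\mathcal N(0,\sigma^2I_p)$, with $\sigma$ chosen below. Let $\alpha$ and the other columns vanish.

**Reduction to signs.** On $\Omega$, choose for each $i\notin I_0$ a bump of level $j(i)$ which is at least $1/2$ at $\epsilon_i$. Its support has diameter $t_{j(i)}<d_i$ and so contains no other $\epsilon_l$. Thus these bumps are distinct. The coefficient $\xi_i$ of the chosen bump enters only $Y_i$, with a multiplier $w_i\ge\nu_{j(i)}/2$.

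Let $m=\lceil p/2\rceil$. Choose measurably orthonormal vectors $u_1,\dots,u_m$ which are orthogonal to every $X_i$ with $i\in I_0$, and put $v_k=u_k^\top v$. Reveal to the statistician all $X_i$ and $\epsilon_i$, all coefficients other than the $\xi_i$, the part of $v$ orthogonal to the $u_k$, and all $|v_k|$. The signs of the $v_k$ remain independent and uniform, and the remaining data are equivalent to

$$
\sum_{k\le m}v_k\,u_k^\top X_i+w_i\xi_i,\qquad i\notin I_0.
$$

Since $\int\{(\sqrt f)'\}^2=\pi^2/4$, we have $\int\{\sqrt{f(x-y)}-\sqrt{f(x)}\}^2dx\le\pi^2y^2/4$. Squared Hellinger distances are subadditive over independent coordinates. Hence changing the $k$-th sign changes the conditional distribution of the data by at most $\Delta_k$ in total variation, where

$$
\Delta_k^2=\pi^2v_k^2\sum_{i\notin I_0}(u_k^\top X_i)^2/w_i^2.
$$

Now $\sum_k(u_k^\top X_i)^2\le|X_i|^2$, and the covariates are independent of the $\epsilon_i$. Therefore

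$$
\mathbb E\Big(\mathbf 1_\Omega\sum_k\Delta_k^2\Big)\le4\pi^2\sigma^2p\sum_j\frac{M_j}{\nu_j^2}=C_q\,\sigma^2p\,V^3/\eta^2.
$$

Take $\sigma=c_q\eta V^{-3/2}$, with $c_q$ so small that this is at most $m/10^4$. Then $\mathbb E(\mathbf 1_\Omega\sum_k\Delta_k)\le m/100$.

**Counting mistakes.** Any estimator of $\beta$ yields a guess of each sign, which is wrong with conditional probability at least $(1-\Delta_k)/2$. On $\Omega$, let $W$ count the $k$ for which the guess is wrong and $|v_k|\ge\sigma/10$. Set $W=0$ off $\Omega$. Given the $X_i$ and $\epsilon_i$, we have $|v_k|\ge\sigma/10$ with probability at least $0.92$. Hence

$$
\mathbb EW\ge m(0.96\cdot0.92-0.01)/2\ge0.4m.
$$

Since $W\le m$, it follows that $P(W\ge m/5)\ge1/4$. On this event the estimation error is at least $\sigma\sqrt{m/5}/10$. The supremum over $(\beta,h)$ is at least the prior average, and (9) follows. $\square$

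### Proof of Theorem 4

**The lower bound.** In Theorem 2, take $\delta$ with $An^2\delta^s=p/100$, and use $H(t)\le At^s$, which holds for all $t>0$. The terms of $V$ are at most $C\{\min(n,n^2t^s)/t^2\}^{1/3}$ at $t=2^j\delta$. Summing on either side of $t=n^{-1/s}$ gives

$$
V\le\begin{cases}C(p/\delta^2)^{1/3},&s<2,\\ Cn^{2/3}\log n,&s=2,\\ Cn^{(1+2/s)/3},&s>2.\end{cases}
$$

These yield the stated lower bounds.

For the upper bound, take $\beta=0$ and $\Sigma=I$. Constants may depend on $F,K,a$, but not on the true distribution $G\in\mathcal N_\eta(F)$.

**Step 1: uniformity.** By (8), every $G$ is $s$-regular with a common constant. Also $\mathbb E_G|e|^2\le4\mathbb E_F|e|^2$. From $\phi(z)=\int_{|z|}^\infty x\exp(-x^2/2)\,dx$ we obtain

$$
\sup_y\mathbb E_G\,\phi((\epsilon-y)/t)\le Ct^s,\qquad t>0,\tag{22}
$$

and the same bound holds for $e$. Consequently $g(t)\asymp t^s$ for $t\le1$. Any fixed polynomial times $\phi(z)$ is bounded by $C\phi(z/2)$, so (22) applies to such functions too.

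The distortion changes $e$ by at most $\eta|e|$. By the mean value theorem, it changes $\phi(z)$ and $zz^\top\phi(z)$, at $z=e/t$, by at most $C\eta\,\phi(z/8)$. By (22), $\Gamma_G(t)-\Gamma_F(t)=O(\eta)$ for $t\le1$. Thus, for small $\eta$, there is $\kappa>0$ such that

$$
0\preceq\Gamma_G(t)\preceq(1-\kappa)I
$$

for all $G$ and all sufficiently small $t$.

**Step 2: one update.** Fix $b$, a small $t$ and a batch of size $m\ge2$. Write $g=g(t)$, $\Gamma=\Gamma(t)$ and $M=\min(m,m^2t^s)$. Then

$$
\mathbb EU=g\{1+O(|b|/t)\},\qquad\mathbb ES=-2g\,b(I-\Gamma)+O(g|b|^2/t),\tag{23}
$$

$$
\operatorname{Var}U\le Cg^2/M,\qquad\mathbb E|S-\mathbb ES|^2\le Cg^2t^2p/M.\tag{24}
$$

To see (23), consider $y\mapsto\mathbb E\{(e-y)\phi((e-y)/t)\}$. It vanishes at zero because $e$ is symmetric. Its derivative there is $-g(I-\Gamma)$, and by (22) its second derivatives are $O(g/t)$ everywhere. Substitute $y=b^\top x_{12}$ and use $\mathbb Ex_{12}x_{12}^\top=2I$. Paired with a matrix $u$ of unit Frobenius norm, the remainder is at most

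$$
C(g/t)\,\mathbb E|u^\top x_{12}|\,|b^\top x_{12}|^2\le Cg|b|^2/t,
$$

by Assumption D. The formula for $\mathbb EU$ follows in the same way from first derivatives.

For (24), condition on the covariates and apply (22). The kernel of $S$ has mean squared norm at most $Cpt^{2+s}$. Its conditional mean given one observation has mean squared norm at most $Cpt^{2+2s}$. The variance formula for U-statistics gives the bound $Cpt^2(t^{2s}/m+t^s/m^2)$. The same calculation applies to $U$, without the factor $pt^2$.

Now let $\theta$ be a small constant, and suppose that, for some $\upsilon\le\theta$,

$$
|b|\le\theta t,\qquad\|\hat\Sigma^{-1}-I\|_{\rm op}\le\theta,\qquad|U-\mathbb EU|\le g\upsilon,\qquad|S-\mathbb ES|\le gt\upsilon.
$$

By (23), the increment in (12) is $-b(I-\Gamma)/4+O(\theta|b|+t\upsilon)$. For $\theta$ small enough it is not shrunk, and the updated value $b'$ satisfies

$$
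|b'|\le\lambda|b|+C_1t\upsilon,\qquad\lambda=1-\kappa/8.\tag{25}
$$

**Step 3: the first half of the sample.** Over non-overlapping pairs, $\mathbb E|\sum x_{ij}(\epsilon_i-\epsilon_j)^\top|^2\le Cnp$. Combine this with Assumption D, and then apply (23) and (24) to the second quarter. For large $n$, with probability at least $0.95$,

$$
\|\hat\Sigma^{-1}-I\|_{\rm op}\le\theta,\qquad|b^{\rm LS}|\le C\sqrt{p/n},\qquad U(B,b^{\rm LS},\tau)\asymp\tau^s.
$$

We condition on a first half for which this holds. Since $\log(1/\tau)\asymp\log n$, we have $|\hat s-s|\le C/\log n$. For large $n$ there are therefore two cases:

$$
\text{(I)}\ \ s\le2\ \text{ and }\ t_*\asymp(p/n^2)^{1/s};\qquad\text{(II)}\ \ s\ge2\ \text{ and }\ t_*\asymp n^{-1/s}.
$$

In both, $t_*\le Cn^{-1/q}$, $J\asymp\log^2n$ and $t_J\asymp\tau\to0$. In particular, $|b^{\rm LS}|\le\theta t_J$.

**Step 4: the recursion.** Let $b_{(j)}$ be the value to which batch $B_j$ is applied, so that $b_{(J)}=b^{\rm LS}$, and write $b_{(0)}=\tilde\beta_n$. Let $M_j$ be the value of $M$ for this batch, and put $\upsilon_j=C_2\,j\sqrt{p/M_j}$. The batch is independent of $b_{(j)}$. Take $C_2$ large and apply Chebyshev's inequality conditionally, using (24) and $\sum j^{-2}<\infty$. With probability at least $0.95$, the two deviation bounds of Step 2 hold with $\upsilon=\upsilon_j$ for every $j$. Here

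$$
\upsilon_j\le C\big\{J^2\sqrt{p/n}+j^3\exp(-s\sqrt j/2)\big\}\ \text{ in case (I)},\qquad\upsilon_j\le Cj^3\sqrt{p/n}\ \text{ in case (II)}.
$$

Since $t_{j-1}/t_j\to1$ and $J^3\sqrt{p/n}\to0$, there is a constant $j_0$ such that, for large $n$,

$$
\upsilon_j\le\theta,\qquad\lambda+C_1\upsilon_j/\theta\le t_{j-1}/t_j,\qquad j_0<j\le J.
$$

By (25) and downward induction, $|b_{(j)}|\le\theta t_j$ for all $j\ge j_0$.

In case (I), each of the remaining $j_0$ increments has length at most $2t_{j_0}$. Hence $|b_{(0)}|\le Ct_*\le Cr_n$.

In case (II), as long as (25) has applied at the stages $J,\dots,j+1$,

$$
|b_{(j)}|\le\lambda^{J-j}|b_{(J)}|+Ct_*\sqrt{p/n}\,\sum_{i>j}\lambda^{i-j-1}i^3\exp(\sqrt i).
$$

For $j\le j_0$, the series is bounded by a constant. The first term is smaller than any power of $1/n$, because $J\asymp\log^2n$. So the right side is at most $Ct_*\sqrt{p/n}$, which is below $\theta t_j$ for large $n$. Also $\upsilon_j\le\theta$ for these $j$. Therefore (25) applies through the last stage, and $|b_{(0)}|\le Ct_*\sqrt{p/n}\le Cr_n$.

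The total exceptional probability is at most $1/10$. $\square$
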